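# Wasserstein Robust Performative Prediction without Relaxation: Stability Threshold and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model can shift the data on which it is later retrained. A learner who distrusts these data may retrain against the worst distribution in a 2-Wasserstein ball of radius $r$. Existing convergence guarantees replace the ball by a penalty or require special structure. This paper treats the ball itself, without concavity in the data. We show that the usual assumptions do not suffice: for ridge-regularized least squares on noise-free data, finding an approximate robust stable point is PPAD-hard and takes exponentially many deployments, however weak the performativity. We then show that noise restores convergence. Let the data be a response that is $\varepsilon$-sensitive in the 4-Wasserstein distance, plus independent noise with Fisher information at most $\sigma^{-2}$. Let the loss be $L$-smooth in the data, and be a jointly convex function plus $\frac\gamma2\|\theta\|^2$. Then robust retraining converges linearly to a unique stable point when
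$$\varepsilon^2L\,(1+r/\sigma)<4\gamma .$$
The constant 4 is optimal, and the order of the sensitivity metric cannot be lowered. Above $4\sqrt3\,\gamma$, the problem is again PPAD-hard. A more general form of the convergence theorem covers smooth losses that are strongly convex only in the model, and decision-dependent radii. The upper bounds count deployments and assume an oracle for the robust problem.

**Index Terms.** Decision-dependent distributions, distributionally robust optimization, computational complexity.

## I. Introduction

Predictions often change the population they describe. Loan applicants adapt to a scoring rule, and drivers react to a congestion forecast. Performative prediction [2] models this feedback by letting the data distribution depend on the deployed model. Its basic theorem says that retraining converges to a stable point if the loss is smooth and strongly convex and the distribution responds weakly enough.

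In practice, the learner observes this distribution imperfectly. Distributionally robust optimization (DRO) accounts for the error by minimizing the worst expected loss over an ambiguity set. Wang, Wang, and Johansson [1] formulate performative prediction over a Wasserstein ball with a decision-dependent radius. They then replace the ball by a Lagrangian penalty, and prove convergence when the penalized inner problem is strongly concave.

This leaves the original problem open. Over a ball, the multiplier depends on the model and on the data, and nothing keeps it in the strongly concave range. We ask whether weak performativity still makes robust retraining converge.

### A. Our Contributions

The answer depends on the ratio of the radius $r$ to a regularity scale $\sigma$ of the data.

1. **Convergence.** For a smooth loss that is strongly convex in the model, and noise with finite Fisher information, the robust minimizer is Lipschitz in the noise-free distribution (in $W_4$) and in the radius. The constants are dimension-free. This gives an explicit convergence condition for robust risk minimization (Theorem 1) and, for a constant radius, for a subgradient method (Theorem 2).
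2. **Sharpness.** For a constant radius, the condition is exact for jointly convex losses with a ridge term. In general it is tight up to a factor of two in the strong convexity constant. No positive threshold exists for $W_q$-sensitivity with $q<4$, which includes the customary $q=1$ (Theorem 4).
3. **Noise-free data.** For small $W_2$-sensitivity $\varepsilon$ and a constant radius, retraining reaches accuracy of order $Lr\varepsilon/\gamma$ (Theorem 3). Improving this by a sufficiently large absolute factor is PPAD-hard and needs exponentially many deployments, for every $\varepsilon>0$ (Theorem 5).
4. **Hardness with noise.** For jointly convex losses with a ridge term and Gaussian noise, the same hardness appears once $\varepsilon$ exceeds the convergence threshold by a factor $3^{1/4}$ (Theorem 5). Up to this factor, the threshold therefore applies to every algorithm.

The convergence proof uses the robust risk in two forms. The primal form, a supremum over perturbations, bounds its curvature from below. The dual form, an infimum over multipliers, bounds its curvature in the data from above. Together they control the minimizer without any stability of the worst-case distribution.

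### B. Related literature

The closest work is [1], whose penalty formulation builds on [6]. Jia et al. [3] prove linear convergence of repeated robust risk minimization for models whose worst-case risk has an explicit reformulation, such as the nominal risk plus a regularizer. Divergence-based sets are studied in [4], [5], where [5] assumes that the worst-case distribution is itself insensitive. Gradient methods and other sensitivity metrics for the non-robust problem appear in [7], [8]. Table I summarizes the comparison.

**Table I. Guarantees for a single stable model.**

| Ref. | Robustness | Main restriction | Conclusion |
|---|---|---|---|
| [2] | None | Classical ratio below 1 | Convergence |
| [9] | None | Classical ratio above 1 | Hardness |
| [3] | Ambiguity set | Explicit reformulation | Convergence |
| [1] | Penalty | Strongly concave inner problem | Convergence |
| This work | Ball | Additive noise, $W_4$-sensitivity | Sharp threshold |
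| This work | Ball | No noise, any $\varepsilon>0$ | Hardness |

The classical ratio is sensitivity times smoothness divided by strong convexity. Anagnostides et al. [9] show that non-robust stability is PPAD-hard once it exceeds one. We borrow their idea of encoding a damped fixed-point problem in the response. In our instances, robustness creates hardness while the classical ratio is arbitrarily small. Randomized mixtures of models avoid the barrier of [9], as shown in [10]; our bounds concern a single model.

In static DRO, [11] gives the first-order sensitivity of the value and optimizer in the radius, and [12] bounds the change of the value in the center and radius. Our argument draws on the classical fact that two-sided curvature bounds yield Lipschitz gradients [15], and on the cocoercivity inequality of [16].

Section II states the problem and Section III proves the upper bounds. Section IV gives the lower bounds, and Section V treats credit scoring. Section VI concludes. The Appendix proves Lemmas 2–4.

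## II. Preliminaries and problem statement

### A. Distributionally robust optimization

The model $\theta$ lies in a nonempty closed convex set $\Theta\subset\mathbb R^d$. A data point is a pair $(\xi,y)$, where $\xi\in\mathbb R^n$ and $y$ belongs to a finite set. Neither the adversary nor the population can change the label $y$. It may be omitted, and outcomes that can change belong in $\xi$. All distributions have finite second moments. Unlike [1], we do not restrict their support.

We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. The distance $W_q(\mathbb P,\mathbb P')$ is the minimum of $\|\xi-\xi'\|_{L^q}$ over couplings with $y=y'$. For a continuous loss $l(\theta,\zeta,y)$ and $r>0$, the robust risk is
$$J(\theta,\mathbb P,r)=\sup_{W_2(\mathbb P',\mathbb P)\le r}\mathbb E_{\mathbb P'}[l(\theta,\zeta,y)]=\sup_{\|\delta\|_{L^2}\le r}\mathbb E[l(\theta,\xi+\delta,y)].\tag{1}$$
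Here $(\xi,y)\sim\mathbb P$, and $\delta$ is any random vector coupled with the data. The radius $\rho$ of [1] equals $r^2$.

We use the following standard duality; see [13], [20].

**Lemma 1.** Let $k$ be continuous with $|k(x,z,y)|\le C(1+\|x\|^2+\|z\|^2)$. For $r>0$,
$$\sup_{\|\delta\|_{L^2}\le r}\mathbb E[k(\xi,\delta,y)]=\inf_{\lambda\ge0}\Big\{\lambda r^2+\mathbb E\sup_{z\in\mathbb R^n}\big[k(\xi,z,y)-\lambda\|z\|^2\big]\Big\}.$$

Indeed, randomizing between perturbations shows that the left side is concave in $r^2$. Lagrange duality and measurable selection then give the formula.

### B. Distributionally robust performative prediction

Deploying $\theta$ induces a distribution $\mathbb P(\theta)$ and a radius $r(\theta)$. Define
$$\theta^*(\mathbb P,r)=\arg\min_{\theta\in\Theta}J(\theta,\mathbb P,r),\qquad G(\theta)=\theta^*\big(\mathbb P(\theta),r(\theta)\big).$$
A fixed point $\theta_s$ of $G$ is a *robust stable point*, as defined in [1] before the relaxation. We call $\theta$ *$\Delta$-stable* if $\|G(\theta)-\theta\|\le\Delta$. Distributionally robust repeated risk minimization (DR-RRM) is the iteration $\theta_{t+1}=G(\theta_t)$.

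For constants $\gamma>0$ and $\alpha,\beta\ge0$, let
$$\omega(a,c)=\gamma a^2-2\beta ac-\alpha c^2,\qquad a,c\ge0 .$$

**Assumption 1.** For all $\theta,\theta',\zeta,\zeta',y$ and $t\in[0,1]$,
$$\begin{aligned}l\big((1-t)\theta+t\theta',(1-t)\zeta+t\zeta',y\big)\le{}&(1-t)\,l(\theta,\zeta,y)+t\,l(\theta',\zeta',y)\\&-\tfrac{t(1-t)}2\,\omega\big(\|\theta-\theta'\|,\|\zeta-\zeta'\|\big).\end{aligned}$$

**Assumption 2.** The gradient $\nabla_\zeta l$ exists and is $L$-Lipschitz in $\zeta$.

Assumption 1 holds with $\alpha=\beta=0$ exactly when $l-\frac\gamma2\|\theta\|^2$ is jointly convex. It also holds, with $\alpha=L$, for every loss that is $\gamma$-strongly convex in $\theta$, satisfies Assumption 2, and has $\nabla_\theta l$ $\beta$-Lipschitz in $\zeta$ and $\nabla_\zeta l$ $\beta$-Lipschitz in $\theta$. Under Assumptions 1–2, $J$ is finite, lower semicontinuous and strongly convex in $\theta$, so $\theta^*$ is well defined.

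**Assumption 3.** The distribution $\mathbb P(\theta)$ is the law of $(X+W,y)$, where $(X,y)\sim\mathbb Q(\theta)$ and
$$W_4\big(\mathbb Q(\theta),\mathbb Q(\theta')\big)\le\varepsilon\|\theta-\theta'\|.$$
Given $y$, the noise $W$ is independent of $X$ and has a weakly differentiable density $\pi_y$ that does not depend on $\theta$. Its score $S=-\nabla\pi_y(W)/\pi_y(W)$ satisfies $\mathbb E[SS^\top\mid y]\preceq\sigma^{-2}I$.

We write $\mathbb P(\theta)=\mathbb Q(\theta)*\pi$. The assumption covers Gaussian measurement noise of variance $\sigma^2$ and kernel smoothing of an empirical distribution. It also covers location shifts of a population with finite Fisher information, in which case $W$ is the baseline feature vector.

**Assumption 4.** The radius $r(\cdot)$ is $\nu$-Lipschitz with values in $(0,\bar r]$.

## III. Main results

We compare two robust problems by joining them with a straight path. Let $(\xi,V,y)$ be jointly distributed with finite second moments. Let $r_s=r+sv$ be positive on an open interval $I\supset[0,1]$. Define
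$$F(\theta,s)=J\big(\theta,\operatorname{law}(\xi+sV,y),r_s\big).\tag{2}$$
The first lemma gives the lower curvature bound.

**Lemma 2.** Let Assumption 1 hold, and let $h\ge\|V\|_{L^2}+|v|$. Then
$$\begin{aligned}F\big((1-t)\theta+t\theta',(1-t)s+ts'\big)\le{}&(1-t)F(\theta,s)+tF(\theta',s')\\&-\tfrac{t(1-t)}2\,\omega\big(\|\theta-\theta'\|,h|s-s'|\big).\end{aligned}\tag{3}$$

For the upper bound, we say that $F$ has *$(A,B)$-majorants* if, for every $\theta$ and $s_0\in I$, there is a slope $k$ with
$$F(\theta,s)\le F(\theta,s_0)+k(s-s_0)+B|s-s_0|+\tfrac A2(s-s_0)^2\quad\text{for all }s\in I.\tag{4}$$

**Lemma 3.** Under Assumption 2, $F$ has $(A,B)$-majorants in each of the following cases.

1. If $v=0$, then $A=L\|V\|_{L^2}^2$ and $B=Lr\|V\|_{L^2}$.
2. If $V=0$, then $A=Lv^2$ and $B=0$.
3. Suppose that $v=0$ and $\xi=X+W$, where $W$ is as in Assumption 3 and is independent of $(X,V)$ given $y$. Then
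$$A=L\|V\|_{L^2}^2+\frac{Lr}{\sigma}\|V\|_{L^4}^2,\qquad B=0 .$$

Case 3 is the central estimate. Noise removes the kink $B$ of case 1, and the resulting curvature does not depend on the dual multiplier.

The next lemma combines the two bounds. Subgradients are taken relative to $\Theta$, so zero is a subgradient at a minimizer.

**Lemma 4.** Let $F$ satisfy (3) and have $(A,B)$-majorants. For $i=0,1$, let $g_i$ be a subgradient of $F(\cdot,i)$ at $\theta_i$, and put $a=\|\theta_1-\theta_0\|$. Then
$$\langle g_1-g_0,\theta_1-\theta_0\rangle\ge\gamma a^2-\beta ha-\tfrac14(\alpha h^2+A)-2B.\tag{5}$$

The proofs of Lemmas 2–4 are in the Appendix.

### A. Robust risk minimization

For $x\ge0$, define
$$K(x)=\frac{\beta+\sqrt{\beta^2+\gamma\big(\alpha+L(1+x)\big)}}{2\gamma}.$$
This is the larger root of $\gamma K^2-\beta K-\frac14\big(\alpha+L(1+x)\big)=0$.

**Theorem 1.** Let Assumptions 1–4 hold.

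1. For all distributions $\mathbb Q,\mathbb Q'$ and radii $r,r'\in(0,\bar r]$,
$$\|\theta^*(\mathbb Q*\pi,r)-\theta^*(\mathbb Q'*\pi,r')\|\le K(\bar r/\sigma)\,W_4(\mathbb Q,\mathbb Q')+K(0)\,|r-r'|.\tag{6}$$
2. If $\kappa:=\varepsilon K(\bar r/\sigma)+\nu K(0)<1$, there is a unique robust stable point $\theta_s$. Every sequence in $\Theta$ with $\|\theta_{t+1}-G(\theta_t)\|\le\Delta$ satisfies
$$\|\theta_t-\theta_s\|\le\kappa^t\|\theta_0-\theta_s\|+\frac{\Delta}{1-\kappa}.$$

For a constant radius $r$, let $\Lambda=L(1+r/\sigma)$. The condition $\kappa<1$ is then equivalent to
$$\mu:=\gamma-\beta\varepsilon-\tfrac14(\alpha+\Lambda)\varepsilon^2>0.\tag{7}$$

*Proof.* First keep $r$ fixed. Let $(X,y)$ and $(X+V,y)$ be an optimal $W_4$ coupling of $\mathbb Q$ and $\mathbb Q'$, and add the same noise to both. Put $h=\|V\|_{L^4}$. Lemma 2 applies, and Lemma 3(3) gives majorants with $A=L(1+\bar r/\sigma)h^2$ and $B=0$. Lemma 4 at the two minimizers, with $g_0=g_1=0$, yields
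$$\gamma a^2-\beta ha-\tfrac14\big(\alpha+L(1+\bar r/\sigma)\big)h^2\le0 .$$
Hence $a\le K(\bar r/\sigma)h$.

Next keep the distribution fixed and take $V=0$, $v=r'-r$. The same argument with Lemma 3(2) gives $a\le K(0)|r-r'|$. The triangle inequality proves (6).

It follows that $G$ is $\kappa$-Lipschitz. Banach's theorem gives $\theta_s$, and we iterate $\|\theta_{t+1}-\theta_s\|\le\kappa\|\theta_t-\theta_s\|+\Delta$. Finally, (7) says that $1/\varepsilon$ exceeds the root $K(r/\sigma)$. ∎

**Remark 1.** Within condition (7), a ball of radius $r$ multiplies the curvature of the loss in the data by $1+r/\sigma$. The effect is at most a factor of two when $r\le\sigma$. For large radii, the admissible sensitivity decays as $\sqrt{\sigma/r}$.

### B. Robust gradient descent

The same condition governs a first-order method.

**Theorem 2.** Let Assumptions 1–3 and (7) hold with a constant radius. Let
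$$\theta_{t+1}=\operatorname{Proj}_\Theta\Big(\theta_t-\frac{g_t}{\mu(t+1)}\Big),$$
where $g_t$ is a subgradient of $J(\cdot,\mathbb P(\theta_t),r)$ at $\theta_t$ and $\|g_t\|\le C_g$. Then $\|\theta_t-\theta_s\|^2\le C_g^2/(\mu^2t)$ for all $t\ge1$.

*Proof.* Put $a_t=\|\theta_t-\theta_s\|$. Join $\mathbb P(\theta_s)$ to $\mathbb P(\theta_t)$ as in the previous proof, so that $h\le\varepsilon a_t$. Lemma 4 gives $\langle g_t,\theta_t-\theta_s\rangle\ge\mu a_t^2$. Since the projection is nonexpansive,
$$a_{t+1}^2\le\frac{t-1}{t+1}\,a_t^2+\frac{C_g^2}{\mu^2(t+1)^2}.$$
The claim follows by induction. ∎

**Remark 2.** For a constant radius, Theorems 1–2 have two variants in which $W_2$-sensitivity suffices in Assumption 3.

1. If the loss is $L_\zeta$-Lipschitz in $\zeta$, Assumption 2 can be dropped and $\Lambda$ replaced by $L_\zeta/\sigma$.
2. If the ball in (1) is a $W_\infty$ ball, as in adversarial training, the results hold with $\Lambda=L(1+r/\sigma)$.

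Both are justified in the Appendix, after the proof of Lemma 3.

### C. Noise-free data

Without noise, for instance on raw empirical distributions, a Hölder estimate remains.

**Theorem 3.** Let Assumptions 1–2 hold, and let the radius be constant. For all $\mathbb P,\mathbb P'$ with $h=W_2(\mathbb P,\mathbb P')$,
$$\|\theta^*(\mathbb P,r)-\theta^*(\mathbb P',r)\|\le K(0)h+\sqrt{2Lrh/\gamma}.\tag{8}$$
If $\mathbb P(\cdot)$ is $\varepsilon$-sensitive in $W_2$ and $\kappa_0:=\varepsilon K(0)<1$, then DR-RRM satisfies
$$\|G(\theta_t)-\theta_t\|\le\Big(\frac{1+\kappa_0}2\Big)^t\|G(\theta_0)-\theta_0\|+\frac{2Lr\varepsilon}{\gamma(1-\kappa_0)^2}.\tag{9}$$

*Proof.* Lemmas 2, 3(1) and 4 give
$$\gamma a^2-\beta ha-\tfrac14(\alpha+L)h^2\le2Lrh .$$
If $a\ge K(0)h$, the left side is at least $\gamma(a-K(0)h)^2$, because the other root is nonpositive. This proves (8).

Let $a_t=\|\theta_{t+1}-\theta_t\|$ and $c=2Lr\varepsilon/\gamma$. Then
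$$a_{t+1}\le\kappa_0a_t+\sqrt{ca_t}\le\frac{1+\kappa_0}2\,a_t+\frac c{2(1-\kappa_0)},$$
and (9) follows by iteration. ∎

**Remark 3.** Inequality (8) also converts sampling error into the tolerance of Theorem 1. If the ball is centered at an estimate within $W_2$-distance $h$ of $\mathbb P(\theta_t)$, one may take $\Delta=K(0)h+\sqrt{2L\bar rh/\gamma}$.

## IV. Sharpness and hardness

This section uses a constant radius. Our main instance is ridge-regularized least squares,
$$l(\theta,\zeta,y)=\frac L2\|\zeta-bM_y\theta\|^2+\frac\gamma2\|\theta\|^2,\qquad\xi=M_ym+W,\tag{10}$$
where $b>0$ and the matrices $M_y$ satisfy $\mathbb E[M_y^\top M_y]=I$. The noise $W$ is either zero, in which case we set $\sigma=0$, or a scalar $N(0,\sigma^2)$ variable. The response is a map $m=m(\theta)$. Assumptions 1–2 hold with $\alpha=\beta=0$.

By Minkowski's inequality, the best perturbation is parallel to the residual, as in [14]. Therefore
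$$J=\frac L2\Big(\sqrt{\|m-b\theta\|^2+\sigma^2}+r\Big)^2+\frac\gamma2\|\theta\|^2.\tag{11}$$
Let $H(m)$ minimize (11) over $\mathbb R^d$. It is a radial map whose profile does not depend on $d$.

For $\sigma>0$, the first term of (11) is smooth and strongly convex in $m-b\theta$, with Hessian $\Lambda I$ at zero. The implicit function theorem shows that the profile is smooth and strictly increasing, with
$$H(m)=\frac{\Lambda b}{\gamma+\Lambda b^2}\,m+o(\|m\|).\tag{12}$$
For $b=\sqrt{\gamma/\Lambda}$, the slope is $K_*:=\frac12\sqrt{\Lambda/\gamma}$. This equals the constant $K(r/\sigma)$ of Theorem 1 for $\alpha=\beta=0$.

### A. Sharpness of the threshold

**Theorem 4.** Fix $\gamma,L,r,\sigma,\varepsilon>0$ and $\alpha,\beta\ge0$. In each case below there is an instance with $d=n=1$ and Gaussian noise in which the robust stable point is unique, but DR-RRM converges from no other initial point.

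1. $\varepsilon^2\Lambda>4\gamma$, and Assumptions 1–4 hold.
2. $\beta\varepsilon+\frac14\alpha\varepsilon^2>\gamma$, and Assumptions 1–4 hold.
3. $\varepsilon$ is arbitrary, and Assumptions 1–4 hold with $W_4$ replaced by $W_q$ for a given $1\le q<4$. If $q<2$, the loss can be chosen independently of $\varepsilon$, with Hessian norm at most $\gamma+2L$.

*Proof.* In each case we construct a continuous nonincreasing $G$ with a fixed point at which $G'<-1$. This fixed point is unique and repelling, and no other point is mapped to it. Hence no other orbit converges.

1) Use (10) with $\Theta=\mathbb R$, $M_y=1$, $b=\sqrt{\gamma/\Lambda}$ and $m(\theta)=-\varepsilon\theta$. By (12), $G'(0)=-\varepsilon K_*<-1$.

2) Let $k>0$ solve $\gamma k^2-\beta k-\alpha/4=0$, so that $\varepsilon k>1$. Put $b=1/(2k)$ and $\Theta=[0,\infty)$, and take
$$l=\tfrac12(\gamma+\alpha b^2)\theta^2-(\beta+\alpha b)\theta\zeta=\tfrac\gamma2\theta^2-\beta\theta\zeta-\tfrac\alpha2\zeta^2+\tfrac\alpha2(\zeta-b\theta)^2 .$$
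The second expression verifies Assumption 1, and the first verifies Assumption 2. For data with mean $m$, the robust minimizer is
$$\frac{\beta+\alpha b}{\gamma+\alpha b^2}\,(m-r)_+=k\,(m-r)_+ .$$
The response $m(\theta)=r+1/k-\varepsilon(\theta-1)$ gives $G(\theta)=\big(1-\varepsilon k(\theta-1)\big)_+$.

3) Let $y\in\{0,1\}$ equal one with probability $p$. Take $\Theta=\mathbb R$ and
$$l=y\,\tfrac L2(\zeta-b\theta)^2+\tfrac\gamma2\theta^2,\qquad\xi=y\,m(\theta)+W,\qquad m(\theta)=-\varepsilon p^{-1/q}\theta .$$
The response is $\varepsilon$-sensitive in $W_q$. The adversary spends its whole budget on the label $y=1$, so
$$J=\frac L2\Big(\sqrt p\,\sqrt{(m-b\theta)^2+\sigma^2}+r\Big)^2+\frac\gamma2\theta^2 .$$
Thus (12) holds with $\Lambda$ replaced by $\Lambda_p=L(p+r\sqrt p/\sigma)$. As $p\to0$, the choice $b=\sqrt{\gamma/\Lambda_p}$ makes $|G'(0)|$ of order $p^{1/4-1/q}$, which diverges for $q<4$. The choice $b=1$ makes it of order $p^{1/2-1/q}$, which diverges for $q<2$. ∎

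Case 1 shows that (7) is exact, apart from equality, when $\alpha=\beta=0$. Cases 1 and 2 together show that convergence can fail whenever $\beta\varepsilon+\frac14(\alpha+\Lambda)\varepsilon^2>2\gamma$.

### B. Lower bounds for all algorithms

We use Rubinstein's theorem on Euclidean fixed points. Let $\mathcal B$ be the unit ball of $\mathbb R^d$.

**Lemma 5** ([17, Theorem 1.4]; see also [18, Theorem 1.17]). There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. For $C_0$-Lipschitz maps $T:\mathcal B\to\mathcal B$, finding $x$ with $\|T(x)-x\|\le c_0$ is PPAD-hard when $T$ is given by a circuit. It requires $2^{\Omega(d)}$ evaluations in the worst case when $T$ is a black box.

The original statement uses a cube with the normalized Euclidean norm. Rescaling the cube into $\mathcal B$ and composing with the projection onto it gives the form above.

We call finding a $\Delta$-stable point *hard* if two things hold. It is PPAD-hard when the response is given by a circuit. It also needs $2^{\Omega(d)}$ deployments in the worst case, even if each deployment reveals $\mathbb P(\theta)$ exactly.

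**Theorem 5.** Fix rational $\gamma,L,r,\varepsilon>0$, and consider losses of the form (10).

1. Without noise, finding a $\Delta$-stable point is hard for
$$\Delta=\frac{c_0}{C_0}\cdot\frac{Lr\varepsilon}\gamma .$$
The hard instances have point-mass distributions $\mathbb P(\theta)$ that are $\varepsilon$-sensitive in every $W_q$.
2. Let $\sigma>0$ be rational with $\varepsilon^2\Lambda>4\sqrt3\,\gamma$. Under Assumption 3 with Gaussian noise, finding a $\Delta$-stable point is hard for some $\Delta>0$ independent of $d$.

*Proof.* Let $T$ be as in Lemma 5. In both parts $\Theta=R\mathcal B$ for some $R>0$, and we write $x=\theta/R$. Each distribution $\mathbb P(\theta)$ will be determined by $x$ and $T(x)$, so one evaluation of $T$ simulates one deployment.

1) Take $M_y=I$ and $W=0$, and set
$$b=\varepsilon/C_0,\qquad R=Lrb/\gamma,\qquad m(\theta)=bR\,T(\theta/R).$$
The map $m$ is $\varepsilon$-Lipschitz. At $\theta=m/b$, the subdifferential of (11) is $\gamma m/b+Lrb\,\mathcal B$. It contains zero because $\|m/b\|\le R$. Hence
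$$G(\theta)=R\,T(\theta/R).$$
Every $c_0R$-stable point therefore solves the problem in Lemma 5, and $c_0R$ is the stated $\Delta$.

2) Let $y$ be uniform on a 4-wise independent family of vectors in $\{-1,1\}^d$. Such a family of polynomial size can be constructed efficiently [19]. Take $M_y=y^\top$, $W\sim N(0,\sigma^2)$ and $b=\sqrt{\gamma/\Lambda}$. Then
$$\mathbb E[yy^\top]=I,\qquad\mathbb E(y^\top u)^4\le3\|u\|^4 .$$
The hypothesis says that $\varepsilon K_*>3^{1/4}$. Choose $\tau\in(0,1)$ with $3^{1/4}(1+\tau C_0)<\varepsilon K_*$, and put
$$T_\tau(x)=(1-\tau)x+\tau T(x),\qquad m(\theta)=\frac R{K_*}\,T_\tau(\theta/R).$$
The map $T_\tau$ sends $\mathcal B$ to itself and is $(1+\tau C_0)$-Lipschitz. Thus the law of $(y^\top m(\theta),y)$ is $\varepsilon$-sensitive in $W_4$.

By (12), we can choose $R>0$, independently of $d$, such that
$$\|H(m)-K_*m\|<\tau c_0R/2\quad\text{whenever }\|m\|\le R/K_* .$$
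The minimizer of (11) over $R\mathcal B$ lies on the ray through $m$, so $G(\theta)=\operatorname{Proj}_\Theta H(m(\theta))$. Since $K_*m(\theta)=R\,T_\tau(x)\in\Theta$, we obtain
$$\|G(\theta)-R\,T_\tau(x)\|<\tau c_0R/2 .$$
If $\theta$ is $(\tau c_0R/2)$-stable, it follows that $\tau R\|T(x)-x\|\le\tau c_0R$. So $x$ solves the problem in Lemma 5. The inequalities used to choose the constants are strict, so the constants can be taken rational. ∎

**Remark 4.** The instances in part 1 satisfy the sensitivity, convexity and smoothness assumptions of [1], [2]. Their loss has Hessian norm at most $\gamma+L(1+\varepsilon^2)$, so their classical ratio tends to zero with $\varepsilon$. Non-robust retraining then converges rapidly, while robust retraining reproduces an arbitrary Brouwer map. At every stable point the optimal multiplier is $L/2$, exactly where the strong concavity assumed in [1] fails. Part 1 also shows that, for $\kappa_0\le1/2$, the accuracy in (9) is optimal up to an absolute factor among methods using subexponentially many deployments.

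## V. Example: credit scoring

We evaluate the threshold analytically for the strategic classification model of [1], [2]. Let $\Theta=\{\|\theta\|\le D\}$, $y\in\{0,1\}$ and
$$l(\theta,\zeta,y)=\varphi_y(\theta^\top\zeta)+\tfrac\gamma2\|\theta\|^2,\qquad\varphi_y(z)=\log(1+e^z)-yz .$$
Applicants subtract $\varepsilon\theta$ from their strategic coordinates. Suppose the class-conditional densities of the baseline features have Fisher information at most $\sigma^{-2}I$. Then Assumption 3 holds.

The second derivative of $l$ in the direction $(u,w)$ is
$$\varphi_y''\,(u^\top\zeta+\theta^\top w)^2+2\varphi_y'\,u^\top w+\gamma\|u\|^2\ \ge\ \gamma\|u\|^2-2\|u\|\|w\| .$$
Hence $\beta=1$ and $\alpha=0$, even for unbounded features. Moreover, $L=D^2/4$ and $L_\zeta=D$. By Theorem 1 and Remark 2, DR-RRM with a constant radius converges linearly to a unique stable point if
$$\varepsilon+\frac{\varepsilon^2}4\min\Big\{\frac{D^2}4\Big(1+\frac r\sigma\Big),\ \frac D\sigma\Big\}<\gamma .$$
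The second entry of the minimum gives a guarantee that is uniform over all radii.

## VI. Conclusion

Over a Wasserstein ball, weak performativity alone does not make a stable point computable. Additive noise with finite Fisher information restores convergence under $W_4$-sensitivity. For jointly convex losses with a ridge term, retraining is guaranteed to converge below $\varepsilon^2L(1+r/\sigma)=4\gamma$ and can fail above it. The threshold for arbitrary algorithms lies between $4\gamma$ and $4\sqrt3\,\gamma$, and we have not determined its exact value. Constrained supports and optimal finite-sample rates also remain open.

## Appendix

*Proof of Lemma 2.* Let $\delta$ range over random vectors coupled with $(\xi,V,y)$ such that $\|\delta\|_{L^2}\le1$. Put $\zeta_s=\xi+sV+r_s\delta$. By gluing couplings, for every $s\in I$,
$$F(\theta,s)=\sup_\delta\mathbb E[l(\theta,\zeta_s,y)].$$
The map $s\mapsto\zeta_s$ is affine, and $\|\zeta_s-\zeta_{s'}\|_{L^2}\le h|s-s'|$. Since $\omega$ is nonincreasing in its second argument, the Cauchy–Schwarz inequality gives
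$$\mathbb E\,\omega\big(a,\|\zeta_s-\zeta_{s'}\|\big)\ge\omega\big(a,h|s-s'|\big).$$
Apply Assumption 1, take expectations, and take the supremum over $\delta$. ∎

*Proof of Lemma 3.* Fix $\theta$. Write $\ell=l(\theta,\cdot,y)$, suppressing the label, and put $\xi_s=\xi+sV$. Define
$$f_\lambda(x)=\sup_{z}\big[\ell(x+z)-\lambda\|z\|^2\big].$$
By Lemma 1,
$$F(\theta,s)=\inf_{\lambda\ge0}\big\{\lambda r_s^2+\mathbb Ef_\lambda(\xi_s)\big\}.\tag{13}$$

**Case 1.** For $\|\delta\|_{L^2}\le r$, smoothness gives
$$\mathbb E\ell(\xi_s+\delta)\le\mathbb E\ell(\xi_{s_0}+\delta)+(s-s_0)\,\mathbb E\langle\nabla\ell(\xi_{s_0}+\delta),V\rangle+\tfrac L2(s-s_0)^2\|V\|_{L^2}^2 .$$
The coefficient of $s-s_0$ differs from $k=\mathbb E\langle\nabla\ell(\xi_{s_0}),V\rangle$ by at most $Lr\|V\|_{L^2}$. Taking the supremum over $\delta$ proves (4).

**Case 2.** It suffices to show that $J-Lr^2/2$ is concave in $r>0$. Split (13) at $\lambda=L/2$, and apply Lemma 1 to the part $\lambda\ge L/2$. This shows that $J-Lr^2/2$ is the minimum of
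$$\inf_{0\le\lambda\le L/2}\big\{(\lambda-\tfrac L2)r^2+\mathbb Ef_\lambda(\xi)\big\}\quad\text{and}\quad\sup_{\|\delta\|_{L^2}\le r}\mathbb E\big[\ell(\xi+\delta)-\tfrac L2\|\delta\|^2\big].$$
The first is an infimum of concave functions of $r$, or is identically $+\infty$. The second maximizes a concave function of $\delta$ subject to a constraint that is jointly convex in $(\delta,r)$. It is therefore concave in $r$, and so is the minimum.

**Case 3.** We may assume $\|V\|_{L^4}<\infty$. We show that $F(\theta,s)-As^2/2$ is concave in $s$, which implies (4) with $B=0$.

*Step 1: restricting the multiplier.* Let $\lambda_0$ be the maximum of zero and of $\limsup_{\|x\|\to\infty}\ell(x)/\|x\|^2$ over the labels of positive probability. Then $\lambda_0\le L/2$, and $\mathbb Ef_\lambda(\xi_s)=\infty$ for $\lambda<\lambda_0$. For $\eta>0$, put
$$\Phi_\eta(s)=\inf_{\lambda\ge\lambda_0+\eta}\big\{\lambda r^2+\mathbb Ef_\lambda(\xi_s)\big\}.$$
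Since $f_{\lambda+\eta}\le f_\lambda$, we have $F\le\Phi_\eta\le F+\eta r^2$. It suffices to prove that each $\Phi_\eta(s)-As^2/2$ is concave.

For some constant $C$,
$$-C(1+\|x\|^2)\le\ell(x)\le C+(\lambda_0+\eta/2)\|x\|^2 .$$
Hence, for $\lambda\ge\lambda_0+\eta$, the supremum defining $f_\lambda(x)$ is attained. Comparing with $z=0$ shows that every maximizer has norm at most $C'(1+\|x\|)$, uniformly in $\lambda$. It follows that $\mathbb Ef_\lambda(\xi_s)$ is continuous in $(\lambda,s)$. Since $f_\lambda\ge\ell$ and $r>0$, the minimizing multipliers exist and are locally bounded in $s$. Thus $\Phi_\eta$ is continuous.

*Step 2: the size of the worst perturbation.* Fix $s_0$ and a minimizing multiplier $\lambda$ at $s_0$. The function $f_\lambda(x)+\lambda\|x\|^2$ is a supremum of affine functions. So $f_\lambda$ is locally Lipschitz and differentiable almost everywhere. At a point of differentiability, every maximizer $z$ satisfies
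$$\nabla f_\lambda(x)=2\lambda z=\nabla\ell(x+z).$$
The maximizer is therefore unique, and we denote it by $z_\lambda(x)$. The excess $e=f_\lambda-\ell$ satisfies
$$\|\nabla e(x)\|=\|\nabla\ell(x+z_\lambda(x))-\nabla\ell(x)\|\le L\|z_\lambda(x)\|.\tag{14}$$

Given $(X,V,y)$, the variable $\xi_s$ has a density. Hence $z_\lambda(\xi_s)$ is almost surely defined for each $s$. Maximizers converge along any sequence of parameters whose limit has a unique maximizer. By dominated convergence, $N(s)=\|z_\lambda(\xi_s)\|_{L^2}$ is therefore continuous.

For $\lambda'>\lambda$, the optimality of $\lambda$ gives
$$(\lambda'-\lambda)r^2\ge\mathbb E\big[f_\lambda(\xi_{s_0})-f_{\lambda'}(\xi_{s_0})\big]\ge(\lambda'-\lambda)\,\mathbb E\|z_{\lambda'}(\xi_{s_0})\|^2 .$$
Letting $\lambda'\downarrow\lambda$ and using Fatou's lemma yields
$$N(s_0)\le r.\tag{15}$$

*Step 3: moving one derivative onto the noise.* Let $\psi(s)=\mathbb Ee(\xi_s)$. The function $e$ is locally Lipschitz and its gradient has linear growth. By Fubini's theorem, $\psi$ is an integral of $\psi'(s)=\mathbb E\langle\nabla e(\xi_s),V\rangle$.

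Condition on $(X,V,y)$ and write this expectation as
$$\int\langle\nabla e(X+w),V\rangle\,\pi_y(w-sV)\,dw .$$
Only the density depends on $s$. Differentiating it and removing the conditioning gives
$$\psi'(s)-\psi'(s_0)=\int_{s_0}^s\mathbb E\big[\langle\nabla e(\xi_t),V\rangle\,\langle S,V\rangle\big]\,dt.\tag{16}$$
By (14), the Cauchy–Schwarz inequality and the conditional independence of $S$ and $V$, the integrand is at most
$$L\,N(t)\,\Big(\mathbb E\big[\|V\|^2\langle S,V\rangle^2\big]\Big)^{1/2}\le\frac{L\,N(t)}\sigma\|V\|_{L^4}^2\tag{17}$$
in absolute value. The same estimate justifies the interchange of integrals in (16).

*Step 4: concavity.* We have $\Phi_\eta(s)\le\lambda r^2+\mathbb E\ell(\xi_s)+\psi(s)$, with equality at $s_0$. The second derivative of $\mathbb E\ell(\xi_s)$ is at most $L\|V\|_{L^2}^2$. Combining this with (15)–(17) and the continuity of $N$, we obtain for some $k$
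$$\Phi_\eta(s)\le\Phi_\eta(s_0)+k(s-s_0)+\tfrac12\big(A+o(1)\big)(s-s_0)^2\quad\text{as }s\to s_0 .$$
For every $A'>A$, the continuous function $\Phi_\eta(s)-A's^2/2$ thus has a local affine majorant touching it at each point.

Such a function is concave. Otherwise its difference from some chord would have a negative minimum. At the leftmost minimizer the affine majorant of that difference would be constant, which would produce minimizers further to the left. Letting $A'\downarrow A$ and then $\eta\downarrow0$ completes the proof. ∎

*Justification of Remark 2.* Identity (16) holds for any $C$-Lipschitz function in place of $e$. Its integrand is then at most $C\,\mathbb E\big[\|V\|\,|\langle S,V\rangle|\big]\le C\|V\|_{L^2}^2/\sigma$.

In variant 1, every $f_\lambda$ with $\lambda>0$ is $L_\zeta$-Lipschitz. The infimum in (13) may be restricted to $\lambda>0$, and it preserves upper curvature bounds. Hence $A=L_\zeta\|V\|_{L^2}^2/\sigma$ and $B=0$.

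In variant 2, $F=\mathbb E\ell(\xi_s)+\mathbb Ee(\xi_s)$ with $e(x)=\max_{\|z\|\le r}[\ell(x+z)-\ell(x)]$. This function is $Lr$-Lipschitz, so $A=\Lambda\|V\|_{L^2}^2$ and $B=0$. The proof of Lemma 2 applies with $\|\delta\|\le1$ almost surely.

In both variants, the proofs of Theorems 1–2 go through with $h=\|V\|_{L^2}$. ∎

*Proof of Lemma 4.* Put $u=\theta_1-\theta_0$, and let $k_i$ be the slope in (4) at $(\theta_i,i)$. For small $\tau>0$, set $s_\tau=\tau/(2(1-\tau))$. Then
$$(\theta_0+\tau u,\,0)=(1-\tau)(\theta_0,-s_\tau)+\tau(\theta_1,\tfrac12).$$
The subgradient inequality, (3) and (4) give
$$\begin{aligned}F(\theta_0,0)+\tau\langle g_0,u\rangle&\le F(\theta_0+\tau u,0)\\&\le(1-\tau)\Big[F(\theta_0,0)+(B-k_0)s_\tau+\tfrac A2s_\tau^2\Big]+\tau F(\theta_1,\tfrac12)\\&\quad-\tfrac{\tau(1-\tau)}2\,\omega\big(a,h(\tfrac12+s_\tau)\big).\end{aligned}$$
Subtract $(1-\tau)F(\theta_0,0)$, divide by $\tau$, and let $\tau\downarrow0$. Bounding $F(\theta_1,\frac12)$ by (4) at $(\theta_1,1)$ then yields
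$$F(\theta_0,0)+\langle g_0,u\rangle+\tfrac12k_0+\tfrac12\omega(a,h/2)\le F(\theta_1,1)-\tfrac12k_1+B+\tfrac A8 .$$
Exchanging the two endpoints gives
$$F(\theta_1,1)-\langle g_1,u\rangle-\tfrac12k_1+\tfrac12\omega(a,h/2)\le F(\theta_0,0)+\tfrac12k_0+B+\tfrac A8 .$$
When these are added, the function values and the slopes cancel, and
$$\langle g_1-g_0,u\rangle\ge\omega(a,h/2)-\tfrac A4-2B .$$
This is (5). ∎
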